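\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zb}{\overline{Z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact almost sure rates and integral tests for stochastic gradient algorithms and their averages in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient algorithms and their averages estimate the minimizer of a convex function from a stream of data. For a locally strongly convex objective on a Hilbert space and steps of order $n^{-\alpha}$, Godichon-Baggioni proved that their squared errors are almost surely $O(n^{-\alpha}\ln n)$ and $o(n^{-1}(\ln n)^{1+\delta})$, provided the gradient has a moment of order larger than $2/\alpha$. We obtain the first rate under a weaker moment condition, which is also necessary when the tails of the noise are locally homogeneous. We improve the second rate to $O(n^{-1}\ln\ln n)$ under a second moment condition. Under a logarithmic continuity assumption, we characterize by an integral test all monotone envelopes of both normalized errors. We also give $L^p$ bounds that are uniform in time and have asymptotically exact constants.
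\end{abstract}

\section{Introduction}

When observations arrive sequentially and the parameter lies in a large or infinite dimensional Hilbert space $H$, the minimizer $m$ of a convex risk $G(h)=\E[g(X,h)]$ is commonly estimated by the Robbins--Monro algorithm $(Z_n)$ \cite{RM} or by its average $(\Zb_n)$ \cite{Ru,PJ}. Only one run is observed in practice, so it is natural to ask how large the error can be along a single trajectory.

For steps $\gamma_n=c_\gamma n^{-\alpha}$, $\alpha\in(1/2,1)$, and a locally strongly convex $G$, Godichon-Baggioni \cite[Theorem 4.2]{GB} proved that, for every $\delta>0$,
\begin{equation}\label{old}
\|Z_n-m\|^2=O\Big(\frac{\ln n}{n^\alpha}\Big),\qquad \|\Zb_n-m\|^2=o\Big(\frac{(\ln n)^{1+\delta}}{n}\Big)\qquad a.s.
\end{equation}
when the gradient has a moment of order larger than $2/\alpha$. The same paper gives $L^p$ rates at fixed times, and the mean square bounds were refined in \cite{GP,GB2}. In finite dimension, laws of the iterated logarithm are known for $Z_n$ \cite{Pe98,KS,MP} and for $\Zb_n$ \cite{Pe00}. Xie, Jin, Liang and Zhang \cite{XJLZ} give an almost sure Gaussian approximation of $\Zb_n$. It requires a moment of order larger than $2/(1-\alpha)$, and its gain over $n^{-1/2}$ vanishes as the dimension grows. For infinite dimensional results with steps of order $1/n$, see \cite{Be}. For recent almost sure rates without local strong convexity, see \cite{OPW}.

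The purpose of this paper is to replace the bounds \eqref{old} by an exact description, valid in every separable Hilbert space. Let $\sigma^2$ be the largest eigenvalue of the asymptotic covariance of $(Z_n-m)/\sqrt{\gamma_n}$, and let $d$ be its multiplicity. Under a weak continuity assumption, we prove that for every positive nondecreasing sequence $(\varphi_n)$,
\[
\PP\big(\|Z_n-m\|^2>\sigma^2\gamma_n\varphi_n\ \text{infinitely often}\big)=
\begin{cases}0&\text{if }\sum_n\gamma_n\varphi_n^{d/2}e^{-\varphi_n/2}<\infty,\\ 1&\text{otherwise.}\end{cases}
\]
The only integrability needed is $\E[(W^2/\ln(e+W))^{1/\alpha}]<\infty$, where $W$ measures the size of the noise near $m$. For locally homogeneous tails, even the first bound in \eqref{old} fails without this condition. We prove a similar test for $\Zb_n$ with barely more than two moments. In finite dimension and under their stronger assumptions, the test for $\Zb_n$ could be deduced from \cite{XJLZ}. For these steps, we know of no earlier test for $Z_n$ in any dimension, nor for $\Zb_n$ in infinite dimension.

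Such tests are classical for sums of independent variables \cite{Er,Fe} and for stationary Gaussian processes \cite{Wa}; see \cite{Ei} for sums in Hilbert spaces. Our moment condition is the one found by Lai \cite{La} for delayed sums of real i.i.d.\ variables. We do not use strong approximation. Instead, we combine a multiplicative form of Lindeberg's replacement method \cite{Li} with sojourn time arguments in the spirit of Berman \cite{Bm}. As in Feller's treatment of sums \cite{Fe}, we then show that large observations do not occur close to the times at which the truncated process is large.

Section \ref{s2} presents the assumptions and the algorithms, and Section \ref{s3} checks the assumptions on three examples. The results are stated in Section \ref{s4} and proved in Section \ref{s5}. The technical lemmas are proved in the Appendix.

\section{The algorithms and assumptions}\label{s2}

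\subsection{Assumptions and general framework}

Let $H$ be a real separable Hilbert space and fix $\alpha\in(1/2,1)$. We suppose that $G$ is differentiable, with $\Phi(h):=\nabla G(h)=\E[\nabla g(X,h)]$ and $\nabla g$ jointly measurable. The following two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(H1)}] $G$ is convex, $\Phi(m)=0$, and $\E\|\nabla g(X,h)\|^2\le L(1+\|h-m\|^2)$ for some $L$ and all $h$.
\item[\textbf{(H2)}] There is a bounded self-adjoint operator $\Gamma\ge\lambda I$, $\lambda>0$, such that $\delta(h):=\Phi(h)-\Gamma(h-m)=o(\|h-m\|)$ as $h\to m$.
\end{itemize}
The next one is used only for the averaged algorithm.
\begin{itemize}
\item[\textbf{(H3)}] $\delta(h)=O(\|h-m\|^\beta)$ as $h\to m$, for some $\beta\in(1/\alpha,2]$.
\end{itemize}
Let $\xi(x,h)=\Phi(h)-\nabla g(x,h)$. Fix any $r>0$ and set, for $x\ge0$,
\[
T(x)=\sup_{\|h-m\|\le r}\PP(\|\xi(X,h)\|>x),\qquad T_*(x)=\inf_{\|h-m\|\le r}\PP(\|\xi(X,h)\|>x).
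\]
The function $T$ is nonincreasing and right-continuous, and it tends to $0$. Hence $T(x)=\PP(W>x)$ for some random variable $W\ge0$. We use three moment conditions, each of which implies the next.
\begin{itemize}
\item[\textbf{(M1)}] $\E\big[(W^2/\ln(e+W))^{1/\alpha}\big]<\infty$.
\item[\textbf{(M2)}] $\E[W^2\ln\ln(e+W)]<\infty$.
\item[\textbf{(M3)}] $\E[W^2]<\infty$.
\end{itemize}
Since $\sum_nT(b_n)=\E\,\#\{n:b_n<W\}$, they are equivalent to $\sum_nT(b_n)<\infty$ for $b_n$ of order $\sqrt{n^\alpha\ln n}$, $\sqrt{n/\ln\ln n}$ and $\sqrt n$ respectively. For converse statements only, we assume that the tails are locally homogeneous:
\begin{itemize}
\item[\textbf{(U)}] There is $K>0$ such that $T(Kx)\le KT_*(x)$ for all large $x$.
\end{itemize}
Finally, let $S(h)=\E[\xi(X,h)\otimes\xi(X,h)]$ and $S=S(m)$. The exact constants use \textbf{(C1)} below, and the integral tests use \textbf{(C2)}.
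\begin{itemize}
\item[\textbf{(C1)}] $S\ne0$ and $\|S(h)-S\|_{op}\to0$ as $h\to m$.
\item[\textbf{(C2)}] $S\ne0$ and, as $h\to m$,
\[
\|S(h)-S\|_{op}+\frac{\|\delta(h)\|}{\|h-m\|}=O\Big(\frac1{\ln(1/\|h-m\|)}\Big).
\]
\end{itemize}
The operators
\[
\Sigma=\int_0^\infty e^{-t\Gamma}Se^{-t\Gamma}\,dt,\qquad \overline\Sigma=\Gamma^{-1}S\Gamma^{-1}
\]
are of trace class. When $S\neq0$, we denote their largest eigenvalues by $\sigma^2$ and $\bar\sigma^2$, and the corresponding finite multiplicities by $d$ and $\bar d$.

\begin{rmq}\label{compare}
Assumptions (A1) to (A5$\eta$) of \cite{GB} imply \textbf{(H1)} to \textbf{(H3)} with $\beta=2$, together with $T(x)=O(x^{-2(1+\eta)})$. They therefore give \textbf{(M2)} for every $\eta>0$, and \textbf{(M1)} for $\eta\ge1/\alpha-1$. Both bounds in \eqref{old} are proved in \cite{GB} for $\eta>1/\alpha-1$.
\end{rmq}

\subsection{The algorithms}

Let $X_2,X_3,\dots$ be independent copies of $X$, independent of a bounded initial point $Z_1$. With $\gamma_n=c_\gamma n^{-\alpha}$ and $c_\gamma>0$, define
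\[
Z_{n+1}=Z_n-\gamma_n\nabla g(X_{n+1},Z_n),\qquad \Zb_n=\frac1n\sum_{k=1}^nZ_k.
\]
We write $\theta_n=Z_n-m$, $\xi_{n+1}=\xi(X_{n+1},Z_n)$ and $\F_n=\sigma(Z_1,X_2,\dots,X_n)$. Conditioning on $\F_n$ is denoted by $\E_n$ and $\PP_n$.

\subsection{A convexity property}

The following standard fact is the only place where convexity is used. It adapts Proposition 2.1 and Theorem 4.1 of \cite{GB}.

\begin{prop}\label{cons}
There is $r_0>0$ such that $\langle\Phi(h),h-m\rangle\ge\frac\lambda2\|h-m\|\min(\|h-m\|,r_0)$ for all $h$. Moreover, $Z_n\to m$ almost surely.
\end{prop}

\section{Applications}\label{s3}

We return to the three examples of \cite{GB}. By the Cauchy--Schwarz inequality, the bound on $S(h)-S$ in \textbf{(C2)} holds as soon as
\begin{equation}\label{holder}
\E\|\nabla g(X,h)-\nabla g(X,m)\|^2=O(\|h-m\|^\kappa)\quad\text{for some }\kappa>0.
\end{equation}

\subsection{Applications in general separable Hilbert spaces}

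For $p\in[1,2)$, let $J_p(y)=\|y\|^{p-2}y$ and $J_p(0)=0$. Taylor's formula when $\|z\|\le\|y\|/2$, and the triangle inequality otherwise, give for $y\ne0$
\begin{align*}
\|J_p(y+z)-J_p(y)\|&\le C\min(\|z\|^{p-1},\|z\|\|y\|^{p-2}),\\
\|J_p(y+z)-J_p(y)-DJ_p(y)z\|&\le C\|z\|^2\|y\|^{p-3}.
\end{align*}
In both examples below, $X$ takes values in $H$ and we assume $\E\|X-m\|^{p-3}<\infty$. These inequalities then give \eqref{holder} and $\delta(h)=O(\|h-m\|^2)$, with
\[
\Gamma=\E\big[\|X-m\|^{p-2}\big(I-(2-p)\,u\otimes u\big)\big],\qquad u=\frac{X-m}{\|X-m\|}.
\]

\noindent\textbf{Estimating geometric quantiles.} Here $p=1$ and $\nabla g(x,h)=J_1(h-x)-v$ with $\|v\|<1$. Suppose that $X$ has no atoms and is not carried by a line. Then $S\ne0$. The operator $\E[\|X-m\|^{-1}u\otimes u]$ has rank at least two, so its norm is strictly smaller than its trace, and $\Gamma\ge\lambda I$ for some $\lambda>0$. Since the gradient is bounded, all the assumptions of Section \ref{s2} hold.

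\medskip
\noindent\textbf{Estimating $p$-means.} Here $p\in(1,2)$ and $\nabla g(x,h)=J_p(h-x)$. Suppose $\E\|X\|^{2p-2}<\infty$. Then $S\ne0$, $\Gamma\ge(p-1)\E[\|X-m\|^{p-2}]I$, and $\|\xi(X,h)\|-\|X\|^{p-1}$ is uniformly bounded for $\|h-m\|\le r$. So \textbf{(H1)} to \textbf{(H3)}, \textbf{(C2)}, \textbf{(U)} and \textbf{(M3)} hold, and \textbf{(M1)} is equivalent to
\[
\E\big[\|X\|^{2(p-1)/\alpha}(\ln(e+\|X\|))^{-1/\alpha}\big]<\infty.
\]
By Theorem \ref{main}, this condition is necessary and sufficient for the first bound in \eqref{old}.

\subsection{An application in finite dimension: robust logistic regression}

Let $g((x,y),h)=\ln\cosh(y-\langle x,h\rangle)$ with $y=\pm1$. Suppose that $\E\|X\|^{2+\kappa}<\infty$ for some $\kappa\in(0,1]$, that $G$ has a minimizer with positive definite Hessian, and that $S\ne0$. The function $\tanh$ and its first two derivatives are bounded, so \eqref{holder} holds and $\delta(h)=O(\|h-m\|^{1+\kappa})$. Moreover, the noise is bounded by $\|X\|+\E\|X\|$. Hence \textbf{(H1)}, \textbf{(H2)}, \textbf{(C2)} and \textbf{(M2)} hold. So does \textbf{(H3)} if $\kappa>1/\alpha-1$, and so does \textbf{(M1)} if it holds with $\|X\|$ in place of $W$.

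\section{Rates of convergence}\label{s4}

\subsection{Almost sure rates of convergence}\label{s41}

Our main theorem concerns the stochastic gradient algorithm.

\begin{theo}\label{main}
Suppose \textbf{(H1)} and \textbf{(H2)} hold.
\begin{enumerate}
\item[(i)] Under \textbf{(M1)}, $\|Z_n-m\|^2=O(n^{-\alpha}\ln n)$ a.s. If \textbf{(U)} holds and \textbf{(M1)} fails, then $\limsup n^\alpha\|Z_n-m\|^2/\ln n=\infty$ a.s.
\item[(ii)] Under \textbf{(M1)} and \textbf{(C1)},
\[
\limsup_{n\to\infty}\frac{\|Z_n-m\|^2}{\gamma_n\ln n}=2(1-\alpha)\sigma^2\quad a.s.
\]
\item[(iii)] Under \textbf{(M1)} and \textbf{(C2)}, for every positive nondecreasing sequence $(\varphi_n)$, almost surely
\[
\limsup_{n\to\infty}\Big(\frac{\|Z_n-m\|^2}{\sigma^2\gamma_n}-\varphi_n\Big)=
\begin{cases}-\infty&\text{if }\sum_n\gamma_n\varphi_n^{d/2}e^{-\varphi_n/2}<\infty,\\+\infty&\text{otherwise.}\end{cases}
\]
\end{enumerate}
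\end{theo}

For heavier tails, the rate is set by the largest observations, as in Feller's theorem for sums \cite{Fe2}.

\begin{prop}\label{heavy}
Suppose \textbf{(H1)} and \textbf{(H2)} hold. Let $(b_n)$ be positive, nondecreasing and regularly varying with index in $(\alpha/2,1)$. If $\sum_nT(b_n)<\infty$, then $\|Z_n-m\|=o(\gamma_nb_n)$ a.s. If the series diverges and \textbf{(U)} holds, then $\limsup\|Z_n-m\|/(\gamma_nb_n)=\infty$ a.s.
\end{prop}

The power of the logarithm in \textbf{(C2)} cannot be lowered.

\begin{prop}\label{sharp}
For every $\vartheta\in(0,1)$, Theorem \ref{main}(iii) becomes false if the right-hand side of \textbf{(C2)} is replaced by $O((\ln(1/\|h-m\|))^{-\vartheta})$, even for $H=\mathbb R$ and bounded noise.
\end{prop}

For the averaged algorithm, the moment conditions do not depend on $\alpha$.

\begin{theo}\label{aver}
Suppose \textbf{(H1)} to \textbf{(H3)} hold.
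\begin{enumerate}
\item[(i)] Under \textbf{(M3)}, $\|\Zb_n-m\|^2=O(n^{-1}\ln\ln n)$ a.s.
\item[(ii)] Under \textbf{(M3)} and \textbf{(C1)}, $\limsup n\|\Zb_n-m\|^2/\ln\ln n=2\bar\sigma^2$ a.s.
\item[(iii)] Under \textbf{(M2)} and \textbf{(C2)}, for every positive nondecreasing sequence $(\varphi_n)$, almost surely
\[
\limsup_{n\to\infty}\Big(\frac{n\|\Zb_n-m\|^2}{\bar\sigma^2}-\varphi_n\Big)=
\begin{cases}-\infty&\text{if }\sum_nn^{-1}\varphi_n^{\bar d/2}e^{-\varphi_n/2}<\infty,\\+\infty&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theo}

By Remark \ref{compare}, parts (i) of the two theorems already contain \cite[Theorem 4.2]{GB}. We do not claim that \textbf{(M2)} is necessary in Theorem \ref{aver}(iii). Taking $\varphi_n=2(1-\alpha)\ln n+c\ln\ln n$ and $\varphi_n=2\ln\ln n+c\ln\ln\ln n$ for large $n$ gives the exact second order terms.

\begin{cor}
Under the assumptions of Theorems \ref{main}(iii) and \ref{aver}(iii) respectively, almost surely
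\begin{align*}
\limsup_{n\to\infty}\frac{\|Z_n-m\|^2/(\sigma^2\gamma_n)-2(1-\alpha)\ln n}{\ln\ln n}&=d+2,\\
\limsup_{n\to\infty}\frac{n\|\Zb_n-m\|^2/\bar\sigma^2-2\ln\ln n}{\ln\ln\ln n}&=\bar d+2.
\end{align*}
\end{cor}

\subsection{$L^p$ rates of convergence}

The $L^p$ bounds of \cite{GB} concern one time $n$. Under the same assumptions, the whole trajectory can be controlled.

\begin{theo}\label{lp}
Suppose that assumptions (A1) to (A5b) of \cite{GB} hold. Then
\[
\sup_{n\ge3}\frac{\|Z_n-m\|^2}{\gamma_n\ln n}\qquad\text{and}\qquad\sup_{n\ge3}\frac{n\|\Zb_n-m\|^2}{\ln\ln n}
\]
have moments of all orders. If \textbf{(C1)} also holds, then for every $p>0$, as $n\to\infty$,
\[
\E\sup_{k\ge n}\Big(\frac{\|Z_k-m\|^2}{\gamma_k\ln k}\Big)^p\to\big(2(1-\alpha)\sigma^2\big)^p,\qquad
\E\sup_{k\ge n}\Big(\frac{k\|\Zb_k-m\|^2}{\ln\ln k}\Big)^p\to(2\bar\sigma^2)^p.
\]
\end{theo}

The consequences of (A1) to (A5b) that we use are listed in Theorem \ref{gb}.

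\section{Proofs}\label{s5}

The letters $c,C$ denote positive deterministic constants that may change from line to line. For random sequences, $O$ and $o$ are meant almost surely.

\subsection{Some decompositions of the algorithms}

We have $\theta_{n+1}=(I-\gamma_n\Gamma)\theta_n+\gamma_n\xi_{n+1}-\gamma_n\delta(Z_n)$. For $n\ge2$ let $V_n=\theta_n/\sqrt{\gamma_{n-1}}$. Since $\|\sqrt{\gamma_{n-1}/\gamma_n}\,(I-\gamma_n\Gamma)-e^{-\gamma_n\Gamma}\|_{op}\le C/n$,
\begin{equation}\label{decV}
\|V_{n+1}-e^{-\gamma_n\Gamma}V_n-\sqrt{\gamma_n}\,\xi_{n+1}\|\le\gamma_n\kappa_n\|V_n\|,\qquad
\kappa_n=C\Big(n^{\alpha-1}+\frac{\|\delta(Z_n)\|}{\|\theta_n\|}\Big),
\end{equation}
with $0/0=0$. By Proposition \ref{cons}, $\kappa_n\to0$ a.s. Next, as in \cite{Pe00,GB}, summation by parts of $\Gamma\theta_k=(\theta_k-\theta_{k+1})/\gamma_k+\xi_{k+1}-\delta(Z_k)$ over $k<n$ gives
\begin{equation}\label{decA}
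\Big\|n(\Zb_n-m)-\Gamma^{-1}\sum_{k<n}\xi_{k+1}\Big\|\le C\frac{\|\theta_n\|}{\gamma_n}+C\sum_{k<n}\big(k^{\alpha-1}\|\theta_k\|+\|\delta(Z_k)\|\big).
\end{equation}

The leading terms of both decompositions are instances of the following \emph{linear scheme}. Let $A$ be self-adjoint with $\lambda I\le A\le\Lambda I$, $\lambda>0$. Let $(\tau_n)$ be nonincreasing, with $n^a\tau_n$ tending to a positive limit for some $a\in(1/2,1]$. Given martingale differences $(\eps_{n+1})$ in $H$, set
\[
t_n=\sum_{i<n}\tau_i,\qquad\ell_n=\ln(e+t_n),\qquad\Pi_{k,n}=e^{-(t_n-t_k)A},\qquad Y_{k,n}=\sum_{i=k}^{n-1}\Pi_{i+1,n}\eps_{i+1},
\]
and $Y_n=Y_{1,n}$. Thus $Y_n=\Pi_{k,n}Y_k+Y_{k,n}$. Note that $\ell_n\sim(1-a)\ln n$ if $a<1$, and $\ell_n\sim\ln\ln n$ if $a=1$. In both cases $\ell_n^3\tau_n\to0$.

Call a positive sequence $(c_n)$ \emph{moderate} if $\max(c_i/c_n,c_n/c_i)\le K(1+t_n-t_i)^K$ for some $K$ and all $i\le n$. Powers of $\ell_n$ are moderate. If $a<1$, so is every regularly varying sequence, by Potter's bounds. For a moderate sequence, $e^{-\lambda t_n/2}=o(c_n)$ and $\sum_{i<n}\tau_ie^{-\lambda(t_n-t_{i+1})/2}c_i\le Cc_n$. Hence, for nonnegative sequences,
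\begin{equation}\label{chung}
x_{n+1}\le e^{-\lambda\tau_n/2}x_n+\tau_ny_n\ \text{ for large }n\quad\text{and}\quad y_n=O(c_n)\quad\Longrightarrow\quad x_n=O(c_n),
\end{equation}
and the same holds with $o$ in place of $O$.

We consider two conditions on the scheme. In the first, $W$ is any nonnegative random variable.
\begin{itemize}
\item[\textbf{(L1)}] $\PP_n(\|\eps_{n+1}\|>\sqrt{\tau_n}\,x)\le\PP(W>x)$ for all $n$ and $x\ge0$.
\item[\textbf{(L2)}] $\|\tau_n^{-1}\E_n[\eps_{n+1}\otimes\eps_{n+1}]-Q\|_{op}\le\omega_n$, where $Q\ne0$ is a nonnegative trace class operator and $\omega_n\downarrow0$ is deterministic.
\end{itemize}
Under \textbf{(L2)}, let $\sigma_Q^2$ be the largest eigenvalue of $\Sigma_Q=\int_0^\infty e^{-tA}Qe^{-tA}dt$. In statements about the scheme, $d$ denotes its multiplicity. We say that a random sequence $(U_n)$ \emph{obeys the test} if, for every positive nondecreasing $(\varphi_n)$, $\limsup(U_n-\varphi_n)$ is a.s.\ $-\infty$ when $\sum_n\tau_n\varphi_n^{d/2}e^{-\varphi_n/2}<\infty$, and is a.s.\ $+\infty$ otherwise.

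\begin{theo}\label{lin}
Assume \textbf{(L1)}, $\E W^2<\infty$ and $\sum_n\PP(W>\sqrt{\ell_n/\tau_n})<\infty$.
\begin{enumerate}
\item[(a)] $\|Y_n\|^2=O(\ell_n)$ a.s.
\item[(b)] Under \textbf{(L2)}, $\limsup\|Y_n\|^2/\ell_n=2\sigma_Q^2$ a.s.
\item[(c)] If moreover $\omega_n=O(1/\ell_n)$ and $\E[W^2\ln\ln(e+W)]<\infty$, then $\|Y_n\|^2/\sigma_Q^2$ obeys the test.
\end{enumerate}
\end{theo}

\subsection{Proof of Theorem \ref{lin}}

By scaling, we take $\sigma_Q=1$ whenever \textbf{(L2)} is assumed. For $j\ge0$, let $I_j=\{i:j\le t_i<j+1\}$. We need five lemmas, which are proved in the Appendix. The first shows that the test is stable.

\begin{lem}\label{stable}
To prove that $(U_n)$ obeys the test, it suffices to consider sequences with $\ell_n\le\varphi_n\le3\ell_n$. If $(U_n)$ obeys the test, and $U_n-U'_n$ is a.s.\ bounded on $\{n:\max(U_n,U'_n)\ge\ell_n/2\}$, then $(U'_n)$ obeys it too.
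\end{lem}

The second lemma controls large increments.

\begin{lem}\label{jumps}
Let $(b_n)$ be positive, nondecreasing and regularly varying with index in $(0,1)$. Suppose that $\sum_n\PP(W>b_n)<\infty$ and that $c_n=\sqrt{\tau_n}\,b_n$ is moderate. Let $(\zeta_{n+1})$ be an adapted sequence satisfying the bound \textbf{(L1)}, and suppose that
\[
\E_n\big[\|\zeta_{n+1}\|^2\one_{\|\zeta_{n+1}\|\le c_n}\big]\le u_nc_n^2,\qquad\sum_j\Big(\sum_{n\in I_j}u_n\Big)^{s}<\infty
\]
for a deterministic sequence $(u_n)$ and some $s\ge1$. Then the scheme with increments $\zeta_{n+1}-\E_n\zeta_{n+1}$ is $o(c_n)$ a.s.
\end{lem}

The other three lemmas concern bounded increments, that is,
\begin{equation}\label{bdd}
\|\eps_{n+1}\|\le B\ell_n^{-2},\qquad\E_n\|\eps_{n+1}\|^2\le B\tau_n\qquad\text{for a constant }B.
\end{equation}

\begin{lem}\label{expo}
Under \eqref{bdd}, $\sup_n\|Y_n\|/\sqrt{\ell_n}$ has moments of all orders. Moreover, for $k<n$ and $x>0$,
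\begin{align}
\PP_k(\|Y_{k,n}\|\ge x)&\le2\exp\Big(-\frac{cx^2}{\min(1,t_n-t_k)+x\ell_n^{-2}}\Big),\label{e1}\\
\PP_k\Big(\max_{i:\,0\le t_i-t_k\le\ell_k}\|Y_{k,i}\|\ge x\Big)&\le C\ell_k\exp\Big(-\frac{cx^2}{1+x\ell_k^{-2}}\Big).\label{e2}
\end{align}
\end{lem}

The next lemma is the key estimate. It compares the tail of $\|Y_n\|^2$ with a Gaussian tail in relative error. Let $q(s)=(1+s)^{d/2-1}e^{-s/2}$.

\begin{lem}\label{gauss}
Assume \eqref{bdd} and \textbf{(L2)}. There is $C_0\ge1$ such that, with $R_k=C_0\exp(C_0\ell_k\omega_k)$, the following holds for all large $k$. If $t_n-t_k\ge\ell_k$ and $0\le s\le4\ell_k$, then on $\{\|Y_k\|\le\ell_k\}$,
\[
R_k^{-1}q(s)\le\PP_k(\|Y_n\|^2>s)\le R_kq(s).
\]
\end{lem}

The last lemma turns this into an estimate of crossing probabilities.

\begin{lem}\label{hit}
Assume \eqref{bdd} and \textbf{(L2)}. For all large $k$ and all $s\in[\ell_k/2,4\ell_k]$,
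\begin{align}
\PP_k\big(\exists n:\ \ell_k\le t_n-t_k\le5\ell_k,\ \|Y_n\|^2>s\big)&\le CR_k\ell_k^2q(s)\quad\text{on }\{\|Y_k\|\le\ell_k\},\label{up}\\
\PP_k\big(\exists n:\ 0\le t_n-t_k\le2\ell_k,\ \|Y_n\|^2>s\big)&\ge cR_k^{-1}\ell_k^2q(s)\quad a.s.\label{low}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{lin}]
\textbf{Step 1: Bounded increments.} We first prove (a) to (c) with \eqref{bdd} in place of the assumptions involving $W$. Part (a) follows from Lemma \ref{expo}. In particular, $\|Y_k\|\le\ell_k$ eventually. Define
\[
k_1=1,\qquad k_{j+1}=\min\{n:t_n>t_{k_j}+2\ell_{k_j}\},\qquad L_j=\ell_{k_j}.
\]
Since $2(j-1)\le t_{k_j}\le j(2L_j+\tau_1)$, we have $L_j\sim\ln j$. Let $(s_j)$ be deterministic with $0.9L_j\le s_j\le3.5L_j$ for large $j$, and let $E_j=\{\max_{k_j\le n<k_{j+1}}\|Y_n\|^2>s_j\}\in\F_{k_{j+1}}$. Apply \eqref{up} at $k_{j-1}$ with the Borel--Cantelli lemma, and \eqref{low} at $k_j$ with its conditional version (Theorem \ref{levy}). Almost surely,
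\begin{align*}
\textstyle\sum_jR_{k_{j-1}}L_j^2q(s_j)<\infty&\ \Longrightarrow\ E_j\text{ occurs finitely often},\\
\textstyle\sum_jR_{k_j}^{-1}L_j^2q(s_j)=\infty&\ \Longrightarrow\ E_j\text{ occurs infinitely often}.
\end{align*}
Under \textbf{(L2)}, $R_{k_j}=j^{o(1)}$. For $s_j=(2\pm\epsilon)L_j$ we have $q(s_j)=j^{-1\mp\epsilon/2+o(1)}$, which proves (b).

In (c), the sequence $(R_k)$ is bounded. Let $\ell_n\le\varphi_n\le3\ell_n$. By monotonicity, and since $t_{k_{j+1}}-t_{k_j}\sim2L_j$, the series in the test converges if and only if $\sum_jL_j^2q(\varphi_{k_j})$ does. Take $s_j=\varphi_{k_j}-M$ if it converges and $s_j=\varphi_{k_{j+1}}+M$ if it diverges, where $M$ is an arbitrary positive integer. With Lemma \ref{stable}, this proves (c).

\medskip
\textbf{Step 2: Truncation.} In the general case, let
\[
\zeta_{n+1}=\eps_{n+1}\one_{\|\eps_{n+1}\|>\ell_n^{-2}},\qquad\eps''_{n+1}=\zeta_{n+1}-\E_n\zeta_{n+1},\qquad\eps'_{n+1}=\eps_{n+1}-\eps''_{n+1},
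\]
and write $Y=Y'+Y''$ accordingly. Set
\[
z_n=\tau_n^{-1/2}\ell_n^{-2},\quad b_n=\sqrt{\ell_n/\tau_n},\quad v_n=\E[W^2\one_{W>z_n}],\quad\mu_n=\sqrt{\tau_n}\,\E[W\one_{W>z_n}].
\]
By \textbf{(L1)}, $\E_n\|\zeta_{n+1}\|^2\le\tau_nv_n$ and $\E_n\|\eps''_{n+1}\|\le2\mu_n$. We claim that
\begin{equation}\label{mu}
\sum_n\mu_n\ell_n^{-10}<\infty.
\end{equation}
Suppose $a<1$. The sequence $\PP(W>b_n)$ is nonincreasing and summable, hence $O(1/n)$. So $\PP(W>x)\le Cx^{-2/a}(\ln x)^{1/a}$ for large $x$. Integrating, and using $a>1/2$, we get
\begin{equation}\label{vn}
v_n\le Cn^{a-1}\ell_n^{6},\qquad\mu_n\le\tau_n\ell_n^2v_n\le C\ell_n^8/n,
\end{equation}
which gives \eqref{mu}. If $a=1$, then $\sum_{n\le N}\tau_nz_n\le Cz_N$ for all $N$. Therefore $\sum_n\mu_n\ell_n^{-2}=\E[W\sum_{n:z_n<W}\tau_nz_n]\le C\E W^2$, and \eqref{mu} holds again.

The increments $\eps'_{n+1}$ satisfy \eqref{bdd}. Their conditional covariances differ from those of $\eps_{n+1}$ by at most $2\tau_nv_n$ in operator norm. We have $v_n\to0$. Under the assumptions of (c), we also have $v_n=O(1/\ell_n)$: by \eqref{vn} if $a<1$, and because $\ln\ln z_n\sim\ell_n$ if $a=1$. So Step 1 applies to $Y'$, with $\omega_n+2\sup_{i\ge n}v_i$ in place of $\omega_n$.

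\medskip
\textbf{Step 3: Large increments do not affect the first order.} We apply Lemma \ref{jumps} with $c_n=\sqrt{\ell_n}$. If $a<1$, take $u_n=\tau_nv_n$. By \eqref{vn}, $\sum_{I_j}u_n=O((\ln j)^6/j)$, so $s=2$ works. If $a=1$, then \textbf{(L1)} allows
\[
u_n=\E[\min(1,W/b_n)^2\one_{W>z_n}]\le\PP(W>b_n)+b_n^{-2}\E[W^2\one_{z_n<W\le b_n}].
\]
Fix $w$, and let $n_0$ be the smallest $n$ with $z_n<w\le b_n$, if there is one. Every such $n$ satisfies $z_n<b_{n_0}$, and hence $n\le Cn_0\ell_{n_0}^5$. The sum of $b_n^{-2}=\tau_n/\ell_n$ over these $n$ is thus at most $C(1+\ln\ell_{n_0})/\ell_{n_0}\le C$. It follows that $\sum_nu_n<\infty$, so $s=1$ works. In both cases,
\begin{equation}\label{small}
\|Y''_n\|=o(\sqrt{\ell_n})\quad a.s.
\end{equation}
This proves (a) and (b).

\medskip
\textbf{Step 4: Large increments avoid the peaks.} Let $B_k$ be the event that $\|Y'_n\|>\sqrt{\ell_k}/2$ for some $n>k$ with $t_n-t_k\le\ell_k$. Since $\|Y'_n\|\le\|Y'_k\|+2\ell_k^{-2}+\|Y'_{k+1,n}\|$, for large $k$ we have
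\[
B_k\subset\Big\{\|Y'_k\|>\tfrac15\sqrt{\ell_k}\Big\}\cup\Big\{\max_{n>k,\ t_n-t_k\le\ell_k}\|Y'_{k+1,n}\|>\tfrac15\sqrt{\ell_k}\Big\}.
\]
The first event belongs to $\F_k$ and has probability at most $2e^{-c\ell_k}$, by \eqref{e1}. The second has probability at most $C\ell_ke^{-c\ell_k}$ given $\F_{k+1}$, by \eqref{e2}. Conditioning on $\F_k$ and on $\F_{k+1}$ respectively, we obtain $\E[\|\eps''_{k+1}\|\one_{B_k}]\le C\mu_k\ell_ke^{-c\ell_k}$. By \eqref{mu},
\begin{equation}\label{sep}
\sum_k\ell_k\|\eps''_{k+1}\|\one_{B_k}<\infty\quad a.s.
\end{equation}
Now let $n$ be large, with $\max(\|Y_n\|^2,\|Y'_n\|^2)\ge\ell_n/2$. By \eqref{small}, $\|Y'_n\|>\sqrt{\ell_n}/2$. Let $k$ be the smallest index with $t_k+\ell_k\ge t_n$. Then $\ell_k\sim\ell_n$, $t_n-t_k\ge\ell_n/2$, and $B_i$ occurs for all $k\le i<n$. By \eqref{small} and \eqref{sep}, along these $n$,
\[
\|Y''_n\|\le e^{-\lambda\ell_n/2}\|Y''_k\|+\sum_{i\ge k}\|\eps''_{i+1}\|\one_{B_i}=o(1/\ell_n).
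\]
Since $\|Y'_n\|=O(\sqrt{\ell_n})$, we get $\|Y_n\|^2-\|Y'_n\|^2\to0$ along these $n$. Lemma \ref{stable} gives (c).
\end{proof}

\subsection{Proofs of Section \ref{s41}}

We first localize the noise. Let $r_n\in(0,r]$ be deterministic and such that $\|\theta_n\|\le r_n$ eventually, almost surely. Put $\tilde\xi_{n+1}=\xi_{n+1}$ if $\|\theta_n\|\le r_n$, and $\tilde\xi_{n+1}=\xi(X_{n+1},m)$ otherwise. These are martingale differences, and $\tilde\xi_{n+1}=\xi_{n+1}$ eventually. Moreover,
\begin{equation}\label{loc}
\PP_n(\|\tilde\xi_{n+1}\|>x)\le T(x),\qquad\|\E_n[\tilde\xi_{n+1}\otimes\tilde\xi_{n+1}]-S\|_{op}\le\sup_{\|h-m\|\le r_n}\|S(h)-S\|_{op}.
\end{equation}
Let $Y$ be the scheme with $A=\Gamma$, $\tau_n=\gamma_n$ and $\eps_{n+1}=\sqrt{\gamma_n}\,\tilde\xi_{n+1}$. By \eqref{decV} and $\kappa_n\to0$, almost surely for large $n$,
\begin{equation}\label{couple}
\|V_{n+1}-Y_{n+1}\|\le e^{-\lambda\gamma_n/2}\|V_n-Y_n\|+\gamma_n\kappa_n\|Y_n\|.
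\end{equation}

\begin{proof}[Proof of Proposition \ref{heavy}]
Take $r_n=r$, which Proposition \ref{cons} allows. By \textbf{(H1)}, we can use Lemma \ref{jumps} with $\zeta=\eps$ and $u_n=C/b_n^2$. Indeed, the index of $(b_n)$ exceeds $\alpha/2$, so $\sum_{I_j}u_n\le C\max_{I_j}(\gamma_nb_n^2)^{-1}=O(j^{-c})$. Thus $Y_n=o(\sqrt{\gamma_n}\,b_n)$. By \eqref{couple} and \eqref{chung}, the same holds for $V_n$, which is the first claim.

For the converse, we only use that $(b_n)$ is nondecreasing and regularly varying with positive index. Given $M>0$, choose an integer $k$ with $b_{kn}\ge KMb_n$ for large $n$. By \textbf{(U)}, $KT_*(Mb_n)\ge T(b_{kn})$ for large $n$, and $\sum_nT(b_{kn})=\infty$ by monotonicity. Since $Z_n\to m$, we get $\sum_n\PP_n(\|\xi_{n+1}\|>Mb_n)=\infty$ a.s. By Theorem \ref{levy}, $\limsup\|\xi_{n+1}\|/b_n=\infty$. The claim follows, because $\gamma_n\|\xi_{n+1}\|\le\|\theta_{n+1}\|+2\|\theta_n\|$ for large $n$.
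\end{proof}

Under \textbf{(M3)}, Proposition \ref{heavy} with $b_n=\sqrt n$ allows us to take $r_n=rn^{1/2-\alpha}$. We do so in the next two proofs. The supremum in \eqref{loc} is then $o(1)$ under \textbf{(C1)}, and $O(1/\ln n)$ under \textbf{(C2)}.

\begin{proof}[Proof of Theorem \ref{main}]
The converse in (i) is the preceding argument with $b_n=\sqrt{n^\alpha\ln(n+1)}$. Under \textbf{(M1)}, Theorem \ref{lin} applies to $Y$, with $Q=S$ and $\ell_n\sim(1-\alpha)\ln n$. By its part (a), \eqref{couple} and \eqref{chung}, we have $\|V_n-Y_n\|=o(\sqrt{\ell_n})$. Since $\|\theta_n\|^2/\gamma_n=(1+O(1/n))\|V_n\|^2$, parts (a) and (b) give (i) and (ii).

Under \textbf{(C2)}, we also have $\kappa_n=O(1/\ell_n)$, and so $\|V_n-Y_n\|=O(\ell_n^{-1/2})$. Hence $\|\theta_n\|^2/\gamma_n-\|Y_n\|^2=O(1)$. Part (c) and Lemma \ref{stable} give (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{aver}]
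Consider the scheme with $A=I/2$, $\tau_n=\ln(1+1/n)$ and $\eps_{n+1}=\Gamma^{-1}\tilde\xi_{n+1}/\sqrt{n+1}$. Here $t_n=\ln n$, and the scheme equals
\[
\overline Y_n=n^{-1/2}\,\Gamma^{-1}\sum_{k<n}\tilde\xi_{k+1}.
\]
Since $1\le(n+1)\tau_n\le1+1/n$, Theorem \ref{lin} applies with $\|\Gamma^{-1}\|_{op}W$ in place of $W$ and with $Q=\Sigma_Q=\overline\Sigma$. It remains to bound the right-hand side of \eqref{decA}.

Fix $N$, and for $k\ge N$ let $\Omega_{N,k}=\{\|\theta_i\|\le r_0\text{ for }N\le i\le k\}$. By Proposition \ref{cons} and \textbf{(H1)}, the numbers $x_k=\E[\|\theta_k\|^2\one_{\Omega_{N,k}}]$ satisfy $x_{k+1}\le(1-\lambda\gamma_k)x_k+C\gamma_k^2$. Thus $x_k=O(\gamma_k)$ by \eqref{chung}. For $0<2\epsilon<\min(1-\alpha,\alpha\beta-1)$, Jensen's inequality gives
\[
\E\sum_{k\ge N}k^{\epsilon-1/2}\big(k^{\alpha-1}\|\theta_k\|+\|\theta_k\|^\beta\big)\one_{\Omega_{N,k}}<\infty.
\]
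Almost surely, $\bigcap_k\Omega_{N,k}$ occurs for some $N$. By \textbf{(H3)}, the sum on the right-hand side of \eqref{decA} is therefore $O(n^{1/2-\epsilon})$. By Proposition \ref{heavy}, $\|\theta_n\|/\gamma_n$ is $o(\sqrt n)$ under \textbf{(M3)}, and $o(\sqrt{n/\ln\ln n})$ under \textbf{(M2)}.

So $\sqrt n(\Zb_n-m)-\overline Y_n\to0$ under \textbf{(M3)}, which gives (i) and (ii). Under \textbf{(M2)}, this difference is $o(\ell_n^{-1/2})$, so $n\|\Zb_n-m\|^2-\|\overline Y_n\|^2\to0$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $X$ be uniform on $\{-1,1\}$, and let
\[
\nabla g(x,h)=h(1+\chi(|h|))-x,\qquad\chi(u)=\max(1,\ln(1/u))^{-\vartheta},\qquad\chi(0)=0.
\]
The weakened assumptions hold with $m=0$, $\Gamma=S=1$, $\sigma^2=1/2$ and $d=1$. Let $\chi_n=\chi(\sqrt{\gamma_n})$, which is of order $(\ln n)^{-\vartheta}$. By Theorem \ref{main}(i), $V_n=O(\sqrt{\ln n})$. If $|V_n|\ge1/\ln n$, then $\ln|\theta_n|=\ln\sqrt{\gamma_n}+O(\ln\ln n)$, so $\chi(|\theta_n|)-\chi_n=O(1/\ln n)$. In all cases, therefore, $V_n(\chi(|\theta_n|)-\chi_n)=O((\ln n)^{-1/2})$.

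Set $\tau_n=\gamma_n(1+\chi_n)$ and $V'_n=\sqrt{1+\chi_{n-1}}\,V_n$. Since $\chi_n-\chi_{n-1}=O(1/n)$,
\[
V'_{n+1}=e^{-\tau_n}V'_n+\sqrt{\tau_n}\,X_{n+1}+O(\tau_n(\ln n)^{-1/2}).
\]
By \eqref{chung}, $V'_n$ is within $O((\ln n)^{-1/2})$ of the scheme with $A=1$ and increments $\sqrt{\tau_n}X_{n+1}$. Theorem \ref{lin}(c) then gives $2V_n'^2\le2(1-\alpha)\ln n+4\ln\ln n$ eventually. Dividing by $1+\chi_{n-1}$, we get
\[
\frac{\theta_n^2}{\sigma^2\gamma_n}\le2(1-\alpha)\ln n-c(\ln n)^{1-\vartheta}\quad\text{eventually.}
\]
However, the series in Theorem \ref{main}(iii) diverges for $\varphi_n=2(1-\alpha)\ln(n+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{lp}}

We use Theorem \ref{gb} and localize with $r_n=r$. For each of the two schemes $Y$ and $\overline Y$, let $Y'$ be its truncated part, defined in Step 2 of the proof of Theorem \ref{lin}. Let $\widehat Y$, with increments $\hat\eps_{n+1}$, be the scheme built from $\xi$ instead of $\tilde\xi$.

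The variables $\xi_{n+1}$ and $\tilde\xi_{n+1}$ are bounded in every $L^p$. By Markov's inequality, $\PP(\|\theta_n\|>r)$ and $\PP(\|\eps_{n+1}\|>\ell_n^{-2})$ decay faster than any power of $n$. By the Cauchy--Schwarz inequality, so does the $L^p$ norm of $\hat\eps_{n+1}-\eps'_{n+1}$. Hence $\sup_n\|\widehat Y_n-Y'_n\|$ belongs to every $L^p$. By Lemma \ref{expo}, so does $\sup_n\|\widehat Y_n\|/\sqrt{\ell_n}$.

For the first scheme, \eqref{decV}, Minkowski's inequality and \eqref{chung} show that $V_n-\widehat Y_n$ has $L^p$ norm $O(n^{\alpha-1}+n^{-\alpha/2})$. For the second, \eqref{decA} shows that $\sqrt n(\Zb_n-m)-\widehat Y_n$ has $L^p$ norm $O(n^{(\alpha-1)/2}+n^{1/2-\alpha})$. For large $p$, the $p$-th powers of these norms are summable, so the suprema of both differences belong to every $L^p$. This proves the first claim. The second follows from Theorems \ref{main}(ii) and \ref{aver}(ii) by dominated convergence.\qed

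\appendix

\section{Proofs of Proposition \ref{cons} and Lemma \ref{stable}}

\begin{proof}[Proof of Proposition \ref{cons}]
By \textbf{(H2)}, the inequality holds on a ball of some radius $r_0$. It extends to $H$ because $t\mapsto\langle\Phi(m+tu),u\rangle$ is nondecreasing for every $u$. By \textbf{(H1)},
\[
\E_n\|\theta_{n+1}\|^2\le(1+L\gamma_n^2)\|\theta_n\|^2-2\gamma_n\langle\Phi(Z_n),\theta_n\rangle+L\gamma_n^2.
\]
By Theorem \ref{rs}, almost surely $\|\theta_n\|$ converges and $\sum_n\gamma_n\langle\Phi(Z_n),\theta_n\rangle<\infty$. Since $\sum_n\gamma_n=\infty$, the limit is $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
Let $\phi(s)=s^{d/2}e^{-s/2}$ and $\varphi^*_n=\min(\max(\varphi_n,\ell_n),3\ell_n)$. Note that $t_n\phi(\ell_n)\to\infty$ and $\sum_n\tau_n\phi(3\ell_n)<\infty$. If $\varphi_n\le\ell_n$, the unimodality of $\phi$ gives $\sum_{i<n}\tau_i\phi(\varphi_i)\ge t_n\min(\phi(\varphi_1),\phi(\ell_n))$, and likewise for $\varphi^*$. So if $\varphi_n\le\ell_n$ infinitely often, the series of $\varphi$ and of $\varphi^*$ both diverge. Otherwise, for large $n$ we have $\varphi^*_n\le\varphi_n$ and $\phi(\varphi_n)\le\phi(\varphi^*_n)\le\phi(\varphi_n)+\phi(3\ell_n)$. The two series therefore always converge or diverge together.

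If they converge, then $\varphi^*_n\le\varphi_n$ eventually, and the conclusion passes from $\varphi^*$ to $\varphi$. Suppose they diverge. The test for the sequence $3\ell_n$ gives $U_n<3\ell_n$ eventually. For large $n$, $U_n>\varphi^*_n$ then forces $\varphi^*_n\ge\varphi_n$, and the conclusion again passes to $\varphi$.

For the second claim, let $\ell_n\le\varphi_n\le3\ell_n$, and let $M$ be the random bound on $|U_n-U'_n|$. In the convergent case, $U'_n-\varphi_n\le\max(-\ell_n/2,U_n-\varphi_n+M)\to-\infty$. In the divergent case, it suffices to note that $U'_n\ge U_n-M$ whenever $U_n\ge\varphi_n$.
\end{proof}

\section{Proofs of Lemmas \ref{jumps} and \ref{expo}}

Let $n_j=\min\{n:t_n\ge j\}$, so that $I_j=[n_j,n_{j+1})$ and $j\le t_{n_j}\le j+\tau_1$. Define
\[
D_j=\max_{n_j\le n\le n_{j+1}}\Big\|\sum_{i=n_j}^{n-1}\Pi_{n_j,i+1}^{-1}\eps_{i+1}\Big\|.
\]
This is the maximum of a martingale whose operator weights have norm at most $e^{\Lambda(1+\tau_1)}$. Grouping the terms of $Y_n$ by blocks gives
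\begin{equation}\label{block}
\|Y_n\|\le\sum_{0\le j\le t_n}e^{-\lambda(t_n-t_{n_j})}D_j.
\end{equation}
If $(c_n)$ is moderate, it follows that $\sup_n\|Y_n\|/c_n\le C\sup_jD_j/c_{n_j}$, and that $D_j=o(c_{n_j})$ implies $Y_n=o(c_n)$.

\begin{proof}[Proof of Lemma \ref{jumps}]
Choose $p\ge2s$ so that $(b_n^p)$ has index larger than $1$. Let $N(w)=\#\{n:b_n<w\}$, so that $w\le b_{N(w)+1}$ and $\E N(W)<\infty$. Karamata's theorem gives $\sum_{n\le N(w)}w/b_n\le CN(w)$ and $\sum_{n>N(w)}(w/b_n)^p\le C(N(w)+1)$. Hence
\begin{equation}\label{two}
\sum_nb_n^{-1}\E[W\one_{W>b_n}]<\infty,\qquad\sum_n\E\big[\min(1,W/b_n)^p\big]<\infty.
\end{equation}
Split $\zeta_{n+1}$ according to whether $\|\zeta_{n+1}\|>c_n$ or not, and center each part conditionally. Let $D_j^+$ and $D_j^-$ be the corresponding block maxima. On $I_j$, $c_n$ is comparable to $c_{n_j}$. The triangle inequality and Theorem \ref{pin}(b) give
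\begin{align*}
\E[D_j^+/c_{n_j}]&\le C\sum_{n\in I_j}b_n^{-1}\E[W\one_{W>b_n}],\\
\E[(D_j^-/c_{n_j})^p]&\le C\Big(\sum_{n\in I_j}u_n\Big)^{p/2}+C\sum_{n\in I_j}\E\big[\min(1,W/b_n)^p\big].
\end{align*}
Both are summable in $j$, by \eqref{two} and the assumption on $(u_n)$. So $D_j=o(c_{n_j})$ a.s., which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expo}]
Since $(\ell_n^{-2})$ is moderate, the terms $\Pi_{i+1,n}\eps_{i+1}$ of $Y_{k,n}$ are bounded by $C\ell_n^{-2}$. Their conditional second moments sum to at most $C\min(1,t_n-t_k)$. Theorem \ref{pin}(a), applied conditionally on $\F_k$, gives \eqref{e1}.

For \eqref{e2}, replace $\eps_{i+1}$ by $0$ for $i<k$. By \eqref{block}, the maximum is at most $C$ times the largest of at most $\ell_k+2$ variables $D_j$. Each of them comes from a martingale with increments bounded by $C\ell_k^{-2}$ and total conditional variance at most $C$. Theorem \ref{pin}(a) and a union bound give \eqref{e2}.

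The same theorem gives $\PP(D_j>x\sqrt{\ell_{n_j}})\le2e^{-cx\ell_{n_j}}\le2(e+j)^{-cx}$ for $x\ge1$. Summing over $j$ shows that $\sup_jD_j/\sqrt{\ell_{n_j}}$ has an exponential tail. By \eqref{block}, so does $\sup_n\|Y_n\|/\sqrt{\ell_n}$.
\end{proof}

\section{Proof of Lemma \ref{gauss}}

Write $\ell=\ell_k$. All constants below are independent of $k$, $n$ and $s$.

\medskip
\textbf{Step 1: Gaussian estimates.} Let $N\sim\mathcal N(0,\Sigma_Q)$. The following estimate goes back to \cite{Zo}:
\begin{equation}\label{zol}
c\,q(s)\le\PP(\|N\|^2>s)\le Cq(s),\qquad s\ge0.
\end{equation}
To prove it, write $\|N\|^2=\chi_d^2+R$, where $R\ge0$ is independent of the chi-square variable $\chi_d^2$. The tail of $\chi^2_d$ is comparable to $q$, which gives the lower bound. The remaining eigenvalues of $\Sigma_Q$ are summable and bounded away from $1$, so $\E[(1+R)^{1/2}e^{R/2}]<\infty$. The upper bound then follows from $q((s-R)_+)\le q(s)(1+R)^{1/2}e^{R/2}$.

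If $N'$ is a centered Gaussian vector with $\E\|N'\|^2\le v$, diagonalization gives $\E\exp(\|N'\|^2/4v)\le\sqrt2$. Hence, as long as $\ell v$ stays bounded,
\begin{equation}\label{gm}
c\le\E e^{\pm12\sqrt\ell\|N'\|}\le C,\qquad\E\big[\|N'\|^3e^{12\sqrt\ell\|N'\|}\big]\le Cv^{3/2}.
\end{equation}

\medskip
\textbf{Step 2: Test functions.} Let $\psi(z)=1/(1+e^{-z})$ and $\rho(s)=\sqrt{\ell^2+\ell s}$. For $K\in\{6,12\}$ and $s\in[0,8\ell]$, define
\[
f(x)=f_{K,s}(x)=\psi\big(K(\rho(\|x\|^2)-\rho(s))\big).
\]
Since $\rho'\ge1/6$ on $[0,8\ell]$, we have $\frac12\one_{\|x\|^2>s}\le f(x)\le\min(1,e^{\|x\|^2-s})$. By \eqref{zol},
\begin{equation}\label{fN}
c\,q(s)\le\E f(N)\le e^{-s}+C\int_0^se^{y-s}q(y)\,dy\le Cq(s).
\end{equation}
The function $\Theta(x)=\rho(\|x\|^2)\ge\ell$ satisfies $D\Theta=\ell x/\Theta$ and $\Theta D^2\Theta=\ell I-D\Theta\otimes D\Theta$. Thus $\|D\Theta\|\le\sqrt\ell$ and $\|D^2\Theta\|\le1$, and one more differentiation gives $\|D^3\Theta\|\le3/\sqrt\ell$. Moreover, $|\psi^{(i)}|\le\psi$ for $i=1,2,3$. Consequently, for all $x,y\in H$ and every operator $\Delta$ with finite trace norm $\|\Delta\|_1$,
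\begin{equation}\label{self}
\begin{gathered}
f(x+y)\le e^{12\sqrt\ell\|y\|}f(x),\qquad\|D^3f(x)\|\le C\ell^{3/2}f(x),\\
|\tr(D^2f(x)\Delta)|\le C(\ell\|\Delta\|_{op}+\|\Delta\|_1)f(x).
\end{gathered}
\end{equation}
These three properties are preserved when $f$ is convolved with a probability measure.

\medskip
\textbf{Step 3: Replacement.} For $k\le i<n$, let $y_i=\Pi_{i+1,n}\eps_{i+1}$ and $w_i=\tau_ie^{-2\lambda(t_n-t_{i+1})}$. Then $w_i\le\tau_k$ and $\sum_iw_i\le C$. Let $N_i$ be independent centered Gaussian vectors with covariances
\[
\int_{t_n-t_{i+1}}^{t_n-t_i}e^{-tA}Qe^{-tA}\,dt=\Pi_{i+1,n}\Big(\int_0^{\tau_i}e^{-tA}Qe^{-tA}\,dt\Big)\Pi_{i+1,n}.
\]
By \eqref{bdd} and \textbf{(L2)}, the operator $\Delta_i=\E_i[y_i\otimes y_i]-\E[N_i\otimes N_i]$ satisfies $\|\Delta_i\|_{op}\le w_i(\omega_k+C\tau_k)$ and $\|\Delta_i\|_1\le Cw_i$. By \eqref{bdd} and \eqref{gm},
\[
\E_i\big[\|y_i\|^3e^{12\sqrt\ell\|y_i\|}\big]\le C\ell^{-2}w_i,\qquad\E\big[\|N_i\|^3e^{12\sqrt\ell\|N_i\|}\big]\le C\sqrt{\tau_k}\,w_i.
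\]
Set $F_i(x)=\E f(x+N_i+\dots+N_{n-1})$, $F_n=f$ and $x_i=\Pi_{i,n}Y_i$. Then $x_{i+1}=x_i+y_i$ and $F_i(x)=\E F_{i+1}(x+N_i)$. Expand $F_{i+1}$ to second order at $x_i$, in the directions $y_i$ and $N_i$. The first order terms have mean zero. Using \eqref{self} for $F_{i+1}$ and $\ell^3\tau_k\le C$, we get
\[
|\E_iF_{i+1}(x_{i+1})-F_i(x_i)|\le Cw_i(1+\ell\omega_k)F_{i+1}(x_i)\le Cw_i(1+\ell\omega_k)F_i(x_i).
\]
The last step uses $F_i\ge cF_{i+1}$, which follows from \eqref{self} and \eqref{gm}. For large $k$, the factors $Cw_i(1+\ell\omega_k)$ are at most $1/2$. Iterating over $i$ gives
\[
e^{-C(1+\ell\omega_k)}F_k(x_k)\le\E_kf(Y_n)\le e^{C(1+\ell\omega_k)}F_k(x_k).
\]
On $\{\|Y_k\|\le\ell\}$ we have $\sqrt\ell\|x_k\|\le\ell^{3/2}e^{-\lambda\ell}\le C$, so $F_k(x_k)$ is comparable to $F_k(0)$. Next, $\E f(N)=\E F_k(N')$ with $N'\sim\mathcal N(0,\Pi_{k,n}\Sigma_Q\Pi_{k,n})$ and $\ell\,\E\|N'\|^2\le C$. By \eqref{gm}, $\E f(N)$ is also comparable to $F_k(0)$. With \eqref{fN}, we conclude that for some $R_*=Ce^{C\ell\omega_k}\ge1$,
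\begin{equation}\label{smooth}
R_*^{-1}q(s)\le\E_kf_{K,s}(Y_n)\le R_*q(s),\qquad K\in\{6,12\},\quad s\in[0,8\ell].
\end{equation}

\medskip
\textbf{Step 4: Back to indicators.} The upper bound of the lemma follows from $\one_{\|x\|^2>s}\le2f_{6,s}(x)$. For the lower bound, let $s\le4\ell$, $M=\ln(4R_*^2)$ and $s'=s+M$. Since $\omega_k\to0$, we have $s'\le8\ell$ for large $k$. If $\|x\|^2\le s$, then $z=\rho(\|x\|^2)-\rho(s')\le-M/6$, and so $\psi(12z)\le e^{-M}e^{6z}\le2e^{-M}\psi(6z)$. Therefore, for all $x$,
\[
\one_{\|x\|^2>s}\ge f_{12,s'}(x)-2e^{-M}f_{6,s'}(x).
\]
By \eqref{smooth} and $q(s')\ge e^{-M}q(s)$, we get $\PP_k(\|Y_n\|^2>s)\ge q(s')/(2R_*)\ge q(s)/(8R_*^3)$.\qed

\section{Proof of Lemma \ref{hit}}

Write $\ell=\ell_k$, and take $k$ large enough that $\tau_k\le1/\ell$. Both bounds express that a visit above the level $s$ lasts a time of order $1/\ell$ on the scale $(t_n)$.

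\medskip
\textbf{Upper bound.} Let $\nu$ be the first $n$ with $\ell\le t_n-t_k\le5\ell$ and $\|Y_n\|^2>s$, with $\nu=\infty$ if there is none. On $\{\nu<\infty\}$, consider the indices $n$ with $0\le t_n-t_\nu\le1/\ell$. Their steps $\tau_n$ sum to at least $1/\ell$. For each of them,
\[
\|Y_n\|\ge e^{-\Lambda/\ell}\sqrt s-\|Y_{\nu,n}\|,\qquad\E_\nu\|Y_{\nu,n}\|^2\le B/\ell.
\]
Since $\ell/2\le s\le4\ell$, Chebyshev's inequality gives $\PP_\nu(\|Y_n\|^2>s-C_1)\ge1/2$ for a constant $C_1$. By Lemma \ref{gauss}, on $\{\|Y_k\|\le\ell\}$,
\[
\frac{\PP_k(\nu<\infty)}{2\ell}\le\sum_{n:\,\ell\le t_n-t_k\le6\ell}\tau_n\,\PP_k(\|Y_n\|^2>s-C_1)\le C\ell R_kq(s).
\]
This is \eqref{up}.

\medskip
\textbf{Lower bound.} On $\{\|Y_k\|^2>s\}$, the left-hand side of \eqref{low} equals $1$, while $\ell^2q(s)\to0$ uniformly in $s\ge\ell/2$. So we work on $\{\|Y_k\|^2\le s\}$, where $\|Y_k\|\le\ell$. Let $\nu$ now be the first $n$ with $0\le t_n-t_k\le2\ell$ and $\|Y_n\|^2>s$, and let
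\[
\mathcal T=\sum_{n:\,0\le t_n-t_k\le2\ell}\tau_n\one_{\|Y_n\|^2>s}.
\]
Lemma \ref{gauss}, applied to the terms with $t_n-t_k\ge\ell$, gives $\E_k\mathcal T\ge\ell q(s)/(2R_k)$.

On $\{\nu<\infty\}$ we have $\nu>k$, and so $\|Y_\nu\|\le\sqrt s+B\ell^{-2}$. Let $t=t_n-t_\nu\ge1/\ell$. For large $k$, the inequality $\|Y_n\|^2>s$ forces
\[
\|Y_{\nu,n}\|\ge(1-e^{-\lambda t})\sqrt s-B\ell^{-2}\ge c\sqrt\ell\min(t,1).
\]
By \eqref{e1}, this has probability at most $2e^{-c\ell\min(t,1)}$ given $\F_\nu$. Since $\tau_n\le1/\ell$,
\[
\E_\nu\mathcal T\le\frac2\ell+C\int_0^\infty e^{-c\ell t}\,dt+C\ell e^{-c\ell}\le\frac C\ell.
\]
As $\mathcal T=0$ on $\{\nu=\infty\}$, we obtain $\E_k\mathcal T\le C\ell^{-1}\PP_k(\nu<\infty)$. This gives \eqref{low}.\qed

\section{Some useful existing results}

\begin{theo}[Robbins and Siegmund \cite{RS}]\label{rs}
Let $U_n,A_n,B_n,C_n$ be nonnegative and adapted, with $\E_nU_{n+1}\le(1+A_n)U_n+B_n-C_n$ and $\sum_n(A_n+B_n)<\infty$ a.s. Then almost surely $U_n$ has a finite limit and $\sum_nC_n<\infty$.
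\end{theo}

\begin{theo}[L\'evy; see {\cite[Corollary 2.3]{HH}}]\label{levy}
Let $(\mathcal G_j)$ be a filtration and $E_j\in\mathcal G_{j+1}$. Almost surely, $E_j$ occurs infinitely often if and only if $\sum_j\PP(E_j\mid\mathcal G_j)=\infty$.
\end{theo}

\begin{theo}[Pinelis {\cite[Theorems 3.4 and 4.1]{Pi}}]\label{pin}
Let $(M_n)$ be a martingale in a separable Hilbert space, started at $0$, with increments $d_i$. Let $M^*=\sup_n\|M_n\|$ and $\mathcal V=\sum_i\E_{i-1}\|d_i\|^2$.
\begin{enumerate}
\item[(a)] If $\|d_i\|\le b$ and $\mathcal V\le v$ a.s., then $\PP(M^*\ge x)\le2\exp\big(-x^2/(2v+2bx/3)\big)$.
\item[(b)] For $p\ge2$, $\E(M^*)^p\le C_p\big(\E\mathcal V^{p/2}+\sum_i\E\|d_i\|^p\big)$.
\end{enumerate}
\end{theo}

The last result is used only for Theorem \ref{lp}.

\begin{theo}[Godichon-Baggioni {\cite[Section 2 and Theorem 4.3]{GB}}]\label{gb}
Under (A1) to (A5b) of \cite{GB}, \textbf{(H1)} and \textbf{(H2)} hold, and $\|\delta(h)\|\le C\|h-m\|^2$ for all $h\in H$. Moreover, for every integer $p\ge1$, all $h\in H$ and all $n\ge1$,
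\[
\E\|\nabla g(X,h)\|^{2p}\le C_p(1+\|h-m\|^{2p}),\qquad\E\|Z_n-m\|^{2p}\le C_pn^{-p\alpha}.
\]
\end{theo}

\begin{thebibliography}{99}\small
\bibitem{Be} E. Berger. Asymptotic behaviour of a class of stochastic approximation procedures. \emph{Probab. Theory Related Fields} 71 (1986), 517--552.
\bibitem{Bm} S. M. Berman. \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth, 1992.
\bibitem{Ei} U. Einmahl. On the almost sure behavior of sums of iid random variables in Hilbert space. \emph{Ann. Probab.} 19 (1991), 1227--1263.
\bibitem{Er} P. Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.} 43 (1942), 419--436.
\bibitem{Fe} W. Feller. The law of the iterated logarithm for identically distributed random variables. \emph{Ann. of Math.} 47 (1946), 631--638.
\bibitem{Fe2} W. Feller. A limit theorem for random variables with infinite moments. \emph{Amer. J. Math.} 68 (1946), 257--262.
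\bibitem{GP} S. Gadat and F. Panloup. Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong convexity. arXiv:1709.03342.
\bibitem{GB} A. Godichon-Baggioni. $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. \emph{ESAIM Probab. Stat.} 23 (2019), 841--873. Statements are quoted from the revised version of arXiv:1609.05479.
\bibitem{GB2} A. Godichon-Baggioni. Convergence in quadratic mean of averaged stochastic gradient algorithms without strong convexity nor bounded gradient. arXiv:2107.12058.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{KS} V. Koval and R. Schwabe. A law of the iterated logarithm for stochastic approximation procedures in $d$-dimensional Euclidean space. \emph{Stochastic Process. Appl.} 105 (2003), 299--313.
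\bibitem{La} T. L. Lai. Limit theorems for delayed sums. \emph{Ann. Probab.} 2 (1974), 432--440.
\bibitem{Li} J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15 (1922), 211--225.
\bibitem{MP} A. Mokkadem and M. Pelletier. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. \emph{Stoch. Anal. Appl.} 23 (2005), 181--203.
\bibitem{OPW} W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.
\bibitem{Pe98} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.} 78 (1998), 217--244.
\bibitem{Pe00} M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. \emph{SIAM J. Control Optim.} 39 (2000), 49--72.
\bibitem{Pi} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.
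\bibitem{PJ} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992), 838--855.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951), 400--407.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.
\bibitem{Ru} D. Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{Wa} H. Watanabe. An asymptotic property of Gaussian processes. I. \emph{Trans. Amer. Math. Soc.} 148 (1970), 233--248.
\bibitem{XJLZ} C. Xie, K. Jin, J. Liang and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057.
\bibitem{Zo} V. M. Zolotarev. Concerning a certain probability problem. \emph{Theory Probab. Appl.} 6 (1961), 201--204.
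\end{thebibliography}

\end{document}
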